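\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\offdiag}{offdiag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp robust recovery bounds for randomized simultaneous diagonalization by congruence}
\author{Claude}
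\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric matrices $A_1,\ldots,A_d$ are simultaneously diagonalizable by congruence (SDC) if one invertible matrix $X$ makes all $X^TA_kX$ diagonal. The RSDC algorithm of He and Kressner computes such a matrix from two random linear combinations. For input at distance $\epsilon$ from a regular SDC family with $m$ distinct joint eigenvalues, they bounded the off-diagonal error by $\Ocal(m^3d^{3/2}\delta^{-2}\epsilon)+\Ocal(\epsilon^2)$ with probability $1-\delta$, and left open whether $\delta^{-2}$ can be replaced by $\delta^{-1}$. We answer this question by reducing the first-order term to $(1+4m^2/\delta)\epsilon$. We also prove the bound $(1+13\kappa(X)m^{3/2}/\delta)\epsilon$, which has no remainder term, holds at every noise level, and requires neither regularity nor eigenvalue gaps. Both bounds are independent of $d$ and optimal up to absolute constants. For positive definite families with one linear combination fixed, the dependence on $d$ is reduced from $d^2$ to the optimal $\sqrt d$.
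\end{abstract}

\section{Introduction}

Let $\Acal=(A_1,\ldots,A_d)$, $d\ge2$, be a family of real symmetric $n\times n$ matrices. One calls $\Acal$ \emph{simultaneously diagonalizable by congruence} (SDC) when $X^TA_1X,\ldots,X^TA_dX$ are all diagonal for some invertible $X\in\R^{n\times n}$. The computation of $X$ is a basic step in blind source separation~\cite{Afsari08,Ziehe04} and in the canonical polyadic (CP) decomposition of tensors~\cite{DeLathauwer06}.

In these applications, only a noisy version of $\Acal$ is available:
\begin{equation}\label{eq:model}
 \tilde A_k=A_k+\epsilon E_k,\qquad E_k=E_k^T\in\R^{n\times n},\qquad \sum_{k=1}^d\|E_k\|_F^2=1 .
\end{equation}
The quality of an invertible matrix $\tilde X$ is then measured by
\[
 \err(\tilde X):=\frac1{\|\tilde X\|_2^2}\Big(\sum_{k=1}^d\big\|\offdiag(\tilde X^T\tilde A_k\tilde X)\big\|_F^2\Big)^{1/2},
\]
where $\offdiag$ denotes the off-diagonal part of a matrix.

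The randomized SDC (RSDC) algorithm of He and Kressner~\cite{HK} draws two Gaussian vectors $\mu,\theta\in\R^d$ and returns a matrix $\tilde X$ that diagonalizes $\tilde A(\mu)=\sum_k\mu_k\tilde A_k$ and $\tilde A(\theta)=\sum_k\theta_k\tilde A_k$ by congruence. Their main theorem~\cite[Theorem~14]{HK} concerns regular families with $m\le n$ distinct joint eigenvalues (see Section~\ref{sec:prelim}). It states that, with probability at least $1-\delta$, any such $\tilde X$ satisfies
\begin{equation}\label{eq:old}
 \err(\tilde X)\le\Big(1+\frac{10}{\pi}\,\frac{m^3d^{3/2}}{\delta^2}\Big)\epsilon+\Ocal(\epsilon^2).
\end{equation}
They report that the observed error grows only like $\delta^{-1}$ and leave a proof of this as an open problem. For positive definite families and a fixed vector $\theta$, they obtain the amplification factor $\Ocal(m^2d^2/\delta)$ in~\cite[Theorem~15]{HK}. In both results the remainder $\Ocal(\epsilon^2)$ depends on $\Acal$, $\mu$ and $\theta$ in an unspecified way, so neither gives a bound at a prescribed noise level.

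In this paper, we determine the worst-case error of RSDC up to absolute constants. Each of the following bounds holds with probability at least $1-\delta$.
\begin{itemize}
\item For \emph{every} SDC family and \emph{every} $\epsilon\ge0$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:new1}
 \err(\tilde X)\le\Big(1+\frac{13\,\kappa(X)\,m^{3/2}}{\delta}\Big)\epsilon,\qquad \kappa(X)=\|X\|_2\|X^{-1}\|_2 .
\end{equation}
\item In the setting of~\eqref{eq:old}, Theorem~\ref{thm:first} gives
\begin{equation}\label{eq:new2}
 \err(\tilde X)\le\Big(1+\frac{4m^2}{\delta}\Big)\epsilon+\Ocal(\epsilon^2).
\end{equation}
This improves~\eqref{eq:old} for all values of $m,d,\delta$ and solves the open problem. If $m=n$ and the columns of $\tilde X$ are normalized, as in the implementation of~\cite{HK}, then $4m^2$ can be replaced by $4n$.
\end{itemize}
Theorems~\ref{thm:lowfirst} and~\ref{thm:low} show that all three rates are attained, already by positive definite families of three matrices. In particular, the factor $\kappa(X)$ in~\eqref{eq:new1} cannot be avoided in a bound without remainder, although it is absent from~\eqref{eq:new2}. For positive definite families and the fixed $\theta$ of~\cite{HK}, the same bounds hold with $1/\delta$ replaced by $2\sqrt d/\delta$.

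\subsection{Related work}

The closest non-asymptotic result that we know of concerns \emph{orthogonal} joint diagonalization by one random linear combination. For that problem, He and Kressner~\cite{HKJD} proved a gap-free bound with amplification factor $\Ocal(n^{3.5}d/\delta)$ by clustering eigenvalues and applying the perturbation theory of symmetric matrices; see also the survey~\cite[Section~14.5]{EKN}. First-order bounds for joint eigenvalues of nonsymmetric commuting matrices are derived in~\cite{HKP}.

RSDC is a symmetric version of the pencil-based algorithms for CP decomposition. These are usually analyzed in terms of the forward error, under a separation assumption on the factors~\cite{BCMV}, and with fixed linear combinations they are forward unstable~\cite{BBV}. Afsari~\cite{Afsari08} showed that the first-order sensitivity of non-orthogonal joint diagonalization decouples into $2\times2$ problems. Kuleshov, Chaganty and Liang~\cite{KCL} combined his analysis with several random linear combinations to obtain first-order forward error bounds. A similar decoupling underlies~\eqref{eq:new2}.

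We adopt from~\cite{HK} the division of the analysis into a deterministic structural bound and a probabilistic estimate. Our structural bound does not expand deflating subspaces. It compares each computed eigenvector with the nearest unperturbed eigenvalue, in the spirit of the Bauer--Fike theorem~\cite{BF}. It also treats $\mu$ and $\theta$ symmetrically. As a result, the two small denominators responsible for $\delta^{-2}$ in~\eqref{eq:old} are replaced by a single one, the smallest singular value of a $2\times2$ Gaussian matrix.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation. The upper bounds are proved in Section~\ref{sec:robust} and the matching lower bounds in Section~\ref{sec:sharp}. Section~\ref{sec:impl} explains how to obtain a real matrix satisfying~\eqref{eq:new1} when the noise produces complex eigenvalues.

\section{Preliminaries}\label{sec:prelim}

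For a family $\Mcal=(M_1,\ldots,M_d)$ of matrices of equal size and $u\in\CC^d$, we write $M(u)=\sum_ku_kM_k$ and $P\Mcal Q=(PM_1Q,\ldots,PM_dQ)$. With $\Omega=[\mu,\theta]\in\R^{d\times2}$, we set
\[
 \|\Mcal\|_F^2:=\sum_{k=1}^d\|M_k\|_F^2,\qquad \|\Mcal\|_\Omega^2:=\|M(\mu)\|_F^2+\|M(\theta)\|_F^2 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 \|M(\Omega s)\|_F\le\|s\|_2\|\Mcal\|_\Omega,\qquad s\in\CC^2.
\end{equation}
The $k$th entry of a vector $a$ is also written $a(k)$. Transposes never include complex conjugation.

Following~\cite{HK}, we call $\Acal$ \emph{regular} if $A(u)$ is invertible for some $u\in\R^d$, and \emph{positive definite} (PD) if $A(u)$ is positive definite whenever $u$ has positive entries. The members of a PD family are positive semidefinite.

Let $\Acal\neq0$ be SDC, and fix an invertible $X$ that diagonalizes it. Each column $x$ of $X$ defines a vector $(x^TA_kx)_k\in\R^d$. The nonzero vectors among these span $m$ distinct lines, the \emph{joint eigenvalues} of $\Acal$, which we represent by unit vectors $a_1,\ldots,a_m\in\R^d$. For regular families, this is the number $m$ used in~\cite{HK}. After reordering the columns, we have $X=[X_1,\ldots,X_m]$ and
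\begin{equation}\label{eq:form}
 X^TA(u)X=\diag\big((a_1^Tu)J_1,\ldots,(a_m^Tu)J_m\big)
\end{equation}
with real diagonal matrices $J_i$. Columns that define the zero vector are put into any of the blocks. The family is regular precisely when all $J_i$ are invertible.

\begin{definition}
An \emph{RSDC output} is an invertible matrix $\tilde X\in\CC^{n\times n}$ for which $\tilde X^T\tilde A(\mu)\tilde X$ and $\tilde X^T\tilde A(\theta)\tilde X$ are diagonal.
\end{definition}

Our upper bounds hold for all outputs simultaneously, in particular for the real ones considered in~\cite{HK}. We treat two ways of choosing $\Omega$, each with a constant $\nu$:
\begin{itemize}
\item[(G)] $\mu,\theta\sim\mathcal N(0,I_d)$ are independent, and $\nu=1$;
\item[(P)] $\Acal$ is PD, $\mu\sim\mathcal N(0,I_d)$, $\theta=d^{-1/2}[1,\ldots,1]^T$, and $\nu=2\sqrt d$.
\end{itemize}
The set of outputs depends only on $\Span(\mu,\theta)$, so (P) is equivalent to the choice $\theta=[1/d,\ldots,1/d]^T$ in~\cite{HK}.

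It is convenient to write generalized eigenvalues in homogeneous form. An eigenvalue of a regular pair $(M(\mu),M(\theta))$ is then a nonzero vector $u=\Omega s$, $s\in\CC^2$, taken up to scaling, such that $M(u)x=0$ for some eigenvector $x\neq0$. We use two standard facts~\cite[Chapter~VI]{StewartSun}. If a symmetric pair has $n$ distinct eigenvalues, its eigenvectors form an invertible matrix that diagonalizes it by congruence. Under a real analytic perturbation of a real pair, a simple real eigenvalue and its suitably normalized eigenvector remain real and vary analytically.

\section{Robust recovery}\label{sec:robust}

Throughout this section, we assume~\eqref{eq:model} and~\eqref{eq:form}. The analysis is based on the quantities
\[
 \tau_{il}:=\max\Big\{\frac{\|b\|_2}{\|\Omega^Tb\|_2}:\ 0\ne b\in\Span(a_i,a_l)\Big\},\qquad i,l=1,\ldots,m.
\]
As $\Omega$, $a_i$, $a_l$ are real, it makes no difference whether the span is taken over $\R$ or over $\CC$. In Sections~\ref{sec:pert} and~\ref{sec:struct}, $\Omega$ is any fixed matrix for which all $\tau_{il}$ are finite. The proof of Lemma~\ref{lem:prob} shows that this holds almost surely under (G) and (P). We set
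\[
 g_i:=\Omega^Ta_i\in\R^2,\qquad g_l^+:=g_l/\|g_l\|_2^2,\qquad b_{il}:=a_i-(g_i^Tg_l^+)\,a_l\in\R^d .
\]
Note that $\|g_l^+\|_2=\tau_{ll}$, that $b_{ll}=0$, and that $b_{il}\neq0$ for $i\ne l$.

\subsection{A perturbation result}\label{sec:pert}

The following lemma shows that a perturbed eigenvector can have a large component in block $i$ only where this does little harm. It needs no assumption on $\epsilon$.

\begin{lemma}\label{lem:pert}
Let $s\in\CC^2$ be a unit vector and suppose that $\tilde A(\Omega s)\tilde x=0$, where $\tilde x=X_1\xi_1+\cdots+X_m\xi_m$. Let $l$ be an index that minimizes $|g_l^Ts|/\|g_l\|_2$. Then
\[
 \|b_{il}\|_2\,\|J_i\xi_i\|_2\le2\epsilon\,\tau_{il}\,\|X_i^T\Ecal\tilde x\|_\Omega,\qquad i=1,\ldots,m .
\]
\end{lemma}
\begin{proof}
Multiplying $\tilde A(\Omega s)\tilde x=0$ by $X_i^T$ and using~\eqref{eq:form}, we obtain
\begin{equation}\label{eq:row}
 (g_i^Ts)\,J_i\xi_i=-\epsilon X_i^TE(\Omega s)\tilde x .
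\end{equation}
Let $\hat g_i=g_i/\|g_i\|_2$ and complete $s$ to a unitary matrix $[s,s']$. By the choice of $l$,
\[
 \big|\det[\hat g_i,\hat g_l]\big|=\big|(\hat g_i^Ts)(\hat g_l^Ts')-(\hat g_l^Ts)(\hat g_i^Ts')\big|\le|\hat g_i^Ts|+|\hat g_l^Ts|\le2|\hat g_i^Ts| .
\]
The vector $\Omega^Tb_{il}$ is the component of $g_i$ orthogonal to $g_l$. Its norm is therefore $\|g_i\|_2|\det[\hat g_i,\hat g_l]|\le2|g_i^Ts|$. Since $b_{il}\in\Span(a_i,a_l)$, it follows that $\|b_{il}\|_2\le2\tau_{il}|g_i^Ts|$. Combining this with~\eqref{eq:row} and~\eqref{eq:cs} proves the claim.
\end{proof}

The lemma applies to every column $\tilde x_j$ of an output $\tilde X$. Indeed, choose a unit vector $s_j\in\CC^2$ at which the linear form $s\mapsto\tilde x_j^T\tilde A(\Omega s)\tilde x_j$ vanishes. Then the $j$th column of the diagonal matrix $\tilde X^T\tilde A(\Omega s_j)\tilde X$ is zero, and thus $\tilde A(\Omega s_j)\tilde x_j=0$. We fix an index $l(j)$ as in Lemma~\ref{lem:pert}, call it the \emph{label} of column $j$, and write $\tilde x_j=\sum_iX_i\xi_{ij}$.

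\subsection{Structural bounds}\label{sec:struct}

\begin{theorem}[Structural bound]\label{thm:struct}
Let $\Acal$ be SDC and $\epsilon\ge0$. Define $Z_1,Z_2\ge0$ by
\[
 Z_1^2=\sum_{l=1}^m\tau_{ll}^2\|\Ecal\|_\Omega^2,\qquad Z_2^2=4\|X^{-1}\|_2^2\sum_{i\ne l}\tau_{il}^2\|X_i^T\Ecal\|_\Omega^2 .
\]
For every RSDC output $\tilde X$, there are $\gamma_1,\ldots,\gamma_n\in\CC$ such that the matrices $\Lambda_k=\diag\big(\gamma_1a_{l(1)}(k),\ldots,\gamma_na_{l(n)}(k)\big)$ satisfy
\begin{equation}\label{eq:struct}
 \Big(\sum_{k=1}^d\|\tilde X^T\tilde A_k\tilde X-\Lambda_k\|_F^2\Big)^{1/2}\le(1+Z_1+Z_2)\,\epsilon\,\|\tilde X\|_2^2 .
\end{equation}
In particular, $\err(\tilde X)\le(1+Z_1+Z_2)\epsilon$.
\end{theorem}
\begin{proof}
We may assume $\|\tilde X\|_2=1$. For a column $j$ with label $l=l(j)$, set
\[
 \gamma_j:=\tilde x_j^T\tilde A(\Omega g_l^+)\tilde x_j,\qquad
 \rho_{kj}:=\big(\tilde A_k-a_l(k)\tilde A(\Omega g_l^+)\big)\tilde x_j .
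\]
Because $\tilde X^T\tilde A(\Omega g_l^+)\tilde X$ is diagonal, $\tilde X^T\rho_{kj}$ is the $j$th column of $\tilde X^T\tilde A_k\tilde X-\Lambda_k$. It thus suffices to bound $(\sum_{k,j}\|\rho_{kj}\|_2^2)^{1/2}$. By~\eqref{eq:form},
\begin{equation}\label{eq:three}
 \rho_{kj}=\epsilon E_k\tilde x_j-\epsilon\,a_l(k)E(\Omega g_l^+)\tilde x_j
 +X^{-T}\begin{bmatrix}b_{1l}(k)J_1\xi_{1j}\\ \vdots\\ b_{ml}(k)J_m\xi_{mj}\end{bmatrix}.
\end{equation}
We sum the squared norms of each of the three terms over $k$ and $j$. The first term gives $\epsilon^2\|\Ecal\tilde X\|_F^2\le\epsilon^2$. By $\|a_l\|_2=1$ and~\eqref{eq:cs}, the second term gives at most
\[
 \epsilon^2\sum_j\tau_{l(j)l(j)}^2\|\Ecal\tilde x_j\|_\Omega^2\le\epsilon^2\max_l\tau_{ll}^2\,\|\Ecal\tilde X\|_\Omega^2\le\epsilon^2Z_1^2 .
\]
By $b_{ll}=0$ and Lemma~\ref{lem:pert}, the third term gives at most
\[
 4\epsilon^2\|X^{-1}\|_2^2\sum_j\sum_{i\ne l(j)}\tau_{i\,l(j)}^2\|X_i^T\Ecal\tilde x_j\|_\Omega^2
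 \le4\epsilon^2\|X^{-1}\|_2^2\sum_{i\ne l}\tau_{il}^2\|X_i^T\Ecal\tilde X\|_\Omega^2\le\epsilon^2Z_2^2 .
\]
The triangle inequality applied to~\eqref{eq:three} now yields~\eqref{eq:struct}.
\end{proof}

For regular families, $\|X^{-1}\|_2$ can be removed from the first-order term. Here we choose $X$ such that each block $X_i$ has orthonormal columns. This is always possible: orthonormalizing $X_i$ turns $J_i$ into a symmetric matrix, which a further orthogonal transformation makes diagonal. For this choice,
\begin{equation}\label{eq:chi}
 \chi:=\|X\|_2^2=\|X_1X_1^T+\cdots+X_mX_m^T\|_2\in[1,m].
\end{equation}
In the rest of this section, constants hidden by $\Ocal(\cdot)$ may depend on $\Acal$ and $\Omega$, but not on $\epsilon$ or on the output $\tilde X$.

\begin{theorem}[First-order structural bound]\label{thm:struct1}
Let $\Acal$ be regular and SDC, let each $X_i$ have orthonormal columns, and define $Z_3\ge0$ by $Z_3^2=\sum_{i,l=1}^m\tau_{il}^2\|X_i^T\Ecal X_l\|_\Omega^2$. As $\epsilon\to0$, every RSDC output satisfies
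\[
 \err(\tilde X)\le(1+Z_3)\epsilon+\Ocal(\epsilon^2).
\]
If $m=n$ and all columns of $\tilde X$ have the same norm, $Z_3$ can be replaced by $Z_3/\chi$.
\end{theorem}
\begin{proof}
Again let $\|\tilde X\|_2=1$. As $J_i$ is invertible and $b_{il}\neq0$ for $i\ne l$, Lemma~\ref{lem:pert} gives $\xi_{ij}=\Ocal(\epsilon)$ for $i\ne l(j)$. Hence, the submatrix $\tilde X_i$ formed by the columns with label $i$ satisfies
\begin{equation}\label{eq:blocks}
 \tilde X_i=X_iS_i+\Ocal(\epsilon),\qquad \|S_i\|_2=\|\tilde X_i\|_2+\Ocal(\epsilon),
\end{equation}
for some matrix $S_i$.

Consider columns $j\ne j'$ with labels $i$ and $l$, which may be equal. Let $r=(\tilde x_j^T\tilde A_k\tilde x_{j'})_k$ and $r_E=(\tilde x_j^TE_k\tilde x_{j'})_k$. By~\eqref{eq:form},
\[
 r=\epsilon r_E+\sum_{i'=1}^m(\xi_{i'j}^TJ_{i'}\xi_{i'j'})\,a_{i'}=\epsilon r_E+b+\Ocal(\epsilon^2),\qquad b\in\Span(a_i,a_l).
\]
Since $\tilde X$ is an output, $\Omega^Tr=0$. Thus $\Omega^Tb=-\epsilon\Omega^Tr_E+\Ocal(\epsilon^2)$ and
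\[
 \|r\|_2\le\epsilon\|r_E\|_2+\epsilon\tau_{il}\|\Omega^Tr_E\|_2+\Ocal(\epsilon^2).
\]
Taking the Euclidean norm over all pairs $j\ne j'$ and then using~\eqref{eq:blocks}, we get
\begin{align*}
 \err(\tilde X)&\le\epsilon+\epsilon\Big(\sum_{i,l}\tau_{il}^2\|\tilde X_i^T\Ecal\tilde X_l\|_\Omega^2\Big)^{1/2}+\Ocal(\epsilon^2)\\
 &\le\epsilon+\epsilon Z_3\max_i\|\tilde X_i\|_2^2+\Ocal(\epsilon^2).
\end{align*}
The first claim follows from $\|\tilde X_i\|_2\le1$.

Now let $m=n$. The binary form $s\mapsto\det A(\Omega s)$ is a nonzero multiple of $\prod_ig_i^Ts$. It has $n$ distinct projective roots, because the finiteness of $\tau_{il}$ makes $g_i,g_l$ independent for $i\neq l$. The form $\det\tilde A(\Omega s)=(\det\tilde X)^{-2}\prod_j\tilde x_j^T\tilde A(\Omega s)\tilde x_j$ has the roots $s_1,\ldots,s_n$. By the continuity of roots, for small $\epsilon$ exactly one $s_j$ lies near each unperturbed root, so every label occurs exactly once. If all columns of $\tilde X$ have norm $\beta$, then~\eqref{eq:blocks} shows that $\tilde X=\beta XQ+\Ocal(\epsilon)$ with $Q$ unitary. Therefore, $\max_i\|\tilde X_i\|_2^2=\beta^2=1/\chi+\Ocal(\epsilon)$.
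\end{proof}

\subsection{Probabilistic bounds}

The quantities $Z_1^2,Z_2^2,Z_3^2$ are sums of dependent, heavy-tailed terms of the same form. The next lemma bounds such sums. Its first step is the usual truncation argument for adding weak-type estimates; see, e.g.,~\cite{STW}.

\begin{lemma}\label{lem:prob}
Assume \emph{(G)} or \emph{(P)}, and let $\Mcal_{il}$, $i,l=1,\ldots,m$, be fixed families of real matrices. Then, for every $R>0$,
\[
 \Prob\Big(\sum_{i,l}\tau_{il}^2\|\Mcal_{il}\|_\Omega^2>R^2\Big)\le\frac{4\nu}{R}\sum_{i,l}\|\Mcal_{il}\|_F .
\]
\end{lemma}
\begin{proof}
If nonnegative numbers $Y_{il}$ have sum larger than $1$, then $\sum_{i,l}\min\{1,Y_{il}\}\ge1$. After dividing the families by $R$, it therefore suffices to show that
\begin{equation}\label{eq:trunc}
 \Ex\min\{1,\tau_{il}^2\|\Mcal\|_\Omega^2\}\le4\nu\|\Mcal\|_F
\end{equation}
for a single family $\Mcal$. Let $N$ be the matrix whose $k$th row contains the entries of $M_k$, so that $\|\Mcal\|_F=\|N\|_F$ and $\|\Mcal\|_\Omega=\|\Omega^TN\|_F$. Let $[U,U_\perp]$ be orthogonal, with $U\in\R^{d\times2}$ and $a_i,a_l\in\Span(U)$. With $G=\Omega^TU$, $N_1=U^TN$ and $N_2=U_\perp^TN$, we have
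\[
 \tau_{il}\le\|G^{-1}\|_2\le\frac{\|G\|_F}{|\det G|},\qquad \Omega^TN=GN_1+(\Omega^TU_\perp)N_2,
\]
and $\Omega^TU_\perp$ is independent of $G$. As $y\mapsto\min\{1,y\}$ is concave, the left-hand side of~\eqref{eq:trunc} is at most
\begin{equation}\label{eq:jensen}
 \Ex\min\Big\{1,\frac{\|G\|_F^2}{(\det G)^2}\,\Ex\big[\|\Omega^TN\|_F^2\,\big|\,G\big]\Big\}.
\end{equation}
We will use that $\Ex\min\{1,c^2/T^2\}\le2c$ if $c\ge0$ and $T$ is uniform on $[0,1]$.

In case (G), $G$ is a standard Gaussian $2\times2$ matrix. The two variables
\[
 Q_\pm=\tfrac12\big((G_{11}\pm G_{22})^2+(G_{12}\mp G_{21})^2\big)
\]
are independent and exponentially distributed with mean $2$. Their sum is $\varrho^2:=\|G\|_F^2$ and their difference is $2\det G$. Hence, $T=2|\det G|/\varrho^2$ is uniform on $[0,1]$ and independent of $\varrho$, and $\|G\|_F/|\det G|=2/(\varrho T)$. The conditional expectation in~\eqref{eq:jensen} is at most $\varrho^2\|N_1\|_F^2+2\|N_2\|_F^2$. Integrating over $T$, and then using Jensen's inequality and $\Ex\varrho^{-2}=1/2$, we bound~\eqref{eq:jensen} by
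\[
 4\,\Ex\big(\|N_1\|_F^2+2\varrho^{-2}\|N_2\|_F^2\big)^{1/2}\le4\|N\|_F .
\]

In case (P), the nonzero entries of the unit vector $a_i$ have the same sign. Thus $|\theta^Ta_i|\ge d^{-1/2}$ and $\beta:=\|U^T\theta\|_2\in[d^{-1/2},1]$. Choose the basis $U$ such that $U^T\theta=[\beta,0]^T$, and write $U^T\mu=\varrho[\cos\phi,\sin\phi]^T$. Then $|\sin\phi|=\sin(\pi T/2)\ge T$, where $T$ is uniform on $[0,1]$ and independent of $\varrho$. Consequently,
\[
 |\det G|\ge\varrho T/\sqrt d,\qquad\|G\|_F^2\le\varrho^2+1,\qquad
 \Ex\big[\|\Omega^TN\|_F^2\,\big|\,G\big]\le(\varrho^2+2)\|N\|_F^2 .
\]
Using $(\varrho^2+1)(\varrho^2+2)\le(\varrho^2+3/2)^2$ and $\Ex\varrho=\Ex\varrho^{-1}=\sqrt{\pi/2}$, we bound~\eqref{eq:jensen} by
\[
 2\sqrt d\,\|N\|_F\,\Ex\Big(\varrho+\frac3{2\varrho}\Big)=5\sqrt{\pi d/2}\,\|N\|_F\le8\sqrt d\,\|N\|_F .\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem for all noise levels]\label{thm:main}
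Let $\Acal$ be an SDC family, not necessarily regular, with $m$ joint eigenvalues, and let $X$ be any invertible matrix that diagonalizes it by congruence. Assume \emph{(G)} or \emph{(P)}. Then, for all $\epsilon\ge0$ and $R>0$,
\[
 \Prob\big(\err(\tilde X)\le(1+R)\epsilon\text{ for every RSDC output }\tilde X\big)\ge1-\frac{13\,\nu\,\kappa(X)\,m^{3/2}}{R}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:struct}, the error bound can fail only if $Z_1^2+Z_2^2>R^2/2$. We apply Lemma~\ref{lem:prob} with $\Mcal_{ll}=\Ecal$ and $\Mcal_{il}=2\|X^{-1}\|_2X_i^T\Ecal$ for $i\ne l$. Since
\[
 \sum_i\|X_i^T\Ecal\|_F\le\sqrt m\,\|X^T\Ecal\|_F\le\sqrt m\,\|X\|_2,
\]
the failure probability is at most
\[
 \frac{4\sqrt2\,\nu}{R}\big(m+2(m-1)\sqrt m\,\kappa(X)\big)
 \le\frac{4\sqrt2\,\nu\,\kappa(X)\,m^{3/2}}{R}\Big(2+\frac1{\sqrt m}-\frac2m\Big).
\]
The last factor is at most $17/8$, and $4\sqrt2\cdot17/8<13$.
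\end{proof}

\begin{theorem}[Main theorem to first order]\label{thm:first}
Let $\Acal$ be a regular SDC family with $m$ joint eigenvalues, let $\chi$ be as in~\eqref{eq:chi}, assume \emph{(G)} or \emph{(P)}, and let $R>0$.
\begin{enumerate}
\item[(i)] With probability at least $1-4\nu m\chi/R\ge1-4\nu m^2/R$, every RSDC output satisfies $\err(\tilde X)\le(1+R)\epsilon+\Ocal(\epsilon^2)$.
\item[(ii)] If $m=n$, then the same bound holds for every output with columns of norm $1$ with probability at least $1-4\nu n/R$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\sum_{i,l}\|X_i^T\Ecal X_l\|_F\le m\|X^T\Ecal X\|_F\le m\chi$. Lemma~\ref{lem:prob} gives $\Prob(Z_3>R)\le4\nu m\chi/R$ and $\Prob(Z_3>\chi R)\le4\nu m/R$. Both claims now follow from Theorem~\ref{thm:struct1}.
\end{proof}

Setting the failure probabilities equal to $\delta$ gives~\eqref{eq:new1} and~\eqref{eq:new2}. In case (P), the columns of $X$ can be scaled such that $X^TA(\theta)X=I$. Theorem~\ref{thm:main} then holds with $\kappa(X)=\kappa(A_1+\cdots+A_d)^{1/2}$.

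\begin{remark}\label{rem:sqrtd}
The factor $\sqrt d$ in case \emph{(P)} is necessary. Let $n=2$, $d\geq3$, $A_1=\diag(1,0)$, $A_2=\diag(0,1)$ and $E_1=E_2=0$. For $k\ge3$, let $A_k=0$ and $E_k=(2d-4)^{-1/2}\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Almost surely, the normalized output is $\tilde X=I+\Ocal(\epsilon)$, up to order and signs. The entries $r_k=\tilde x_1^T\tilde A_k\tilde x_2$ sum to zero, and $r_k=(2d-4)^{-1/2}\epsilon+\Ocal(\epsilon^2)$ for $k\ge3$. Hence, $\err(\tilde X)\ge|r_1+r_2|+\Ocal(\epsilon^2)=\sqrt{d/2-1}\,\epsilon+\Ocal(\epsilon^2)$.
\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}

In this section, we assume (G) and $d=3$. Appending zero matrices extends all examples to $d>3$, whereas for $d=2$ every output has error zero. The plane $\Span(\mu,\theta)$ is uniformly distributed. We may therefore assume that it equals $w^\perp$ with $w=[w_1,w_2,w_3]^T\sim\mathcal N(0,I_3)$. We write $e_j$ for the coordinate vectors and $\one$ for the vector of ones.

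\subsection{A model family}

Let $p\ge2$ be an integer and $q=2p$. For $i,l=1,\ldots,p$, we set $\alpha_i=2i/p$, $\beta_l=l/p^2$ and
\[
 v_i=[1,0,\alpha_i]^T,\qquad v_{p+l}=[0,1,\beta_l]^T,\qquad f=[0,0,1]^T .
\]
All examples are built from the $q\times q$ matrices
\[
 D_k=\diag\big(v_1(k),\ldots,v_q(k)\big),\qquad B_k=D_k+hf_k\one\one^T,\qquad k=1,2,3,
\]
where $h>0$ is small. Define
\[
 \Delta_{il}=w_3-\alpha_iw_1-\beta_lw_2,\qquad H_i=-\sum_{l=1}^p\frac{w_2}{\Delta_{il}},\qquad H_{p+l}=-\sum_{i=1}^p\frac{w_1}{\Delta_{il}},
\]
as well as the deterministic numbers $\sigma_i=\sum_{i'\ne i}(\alpha_{i'}-\alpha_i)^{-1}$ and $\sigma_{p+l}=\sum_{l'\ne l}(\beta_{l'}-\beta_l)^{-1}$. Discarding a null set, we assume that $w_1$, $w_2$, all $\Delta_{il}$ and all $H_j$ are nonzero.

\begin{lemma}\label{lem:model}
For fixed $w$ and small $h$, the pair $(B(\mu),B(\theta))$ has $q$ distinct real eigenvalues $u_j(h)\in w^\perp$, normalized by $f^Tu_j(h)=1$, with real eigenvectors $y_j=e_j+\Ocal(h)$. They satisfy $v_{j'}^Tu_j(0)\neq0$ for $j'\ne j$, and
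\begin{align}
 v_j^Tu_j(h)&=-h+h^2(\sigma_j+H_j)+\Ocal(h^3),\label{eq:shift}\\
 (y_i^TB_ky_{p+l})_{k=1}^3&=h\,w/\Delta_{il}+\Ocal(h^2),\qquad i,l=1,\ldots,p.\label{eq:entry}
\end{align}
\end{lemma}
\begin{proof}
For $h=0$, the eigenvalue $u_j=u_j(0)$ is determined by $w^Tu_j=v_j^Tu_j=0$ and $f^Tu_j=1$. Solving these equations gives
\[
 v_{i'}^Tu_i=\alpha_{i'}-\alpha_i,\quad v_{p+l}^Tu_i=-\frac{\Delta_{il}}{w_2},\quad
 v_{p+l'}^Tu_{p+l}=\beta_{l'}-\beta_l,\quad v_i^Tu_{p+l}=-\frac{\Delta_{il}}{w_1}.
\]
In particular, $K_{jj'}:=1/(v_{j'}^Tu_j)$ is finite for $j'\ne j$, the $u_j$ are distinct, and $\sum_{j'\ne j}K_{jj'}=\sigma_j+H_j$. The eigenvalues and the eigenvectors, normalized by $y_j(j)=1$, are thus real analytic in $h$. Row $j'$ of $B(u_j(h))y_j=0$ reads
\[
 \big(v_{j'}^Tu_j(h)\big)\,y_j(j')=-h\,\one^Ty_j .
\]
For $j'\ne j$, this yields $y_j(j')=-hK_{jj'}+\Ocal(h^2)$. For $j'=j$, it then yields~\eqref{eq:shift}. Finally, up to $\Ocal(h^2)$, the left-hand side of~\eqref{eq:entry} equals
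\[
 h\big(f-K_{p+l,i}v_i-K_{i,p+l}v_{p+l}\big)=h\Big(f+\frac{w_1v_i+w_2v_{p+l}}{\Delta_{il}}\Big)=\frac{h\,w}{\Delta_{il}} .\qedhere
\]
\end{proof}

The next lemma bounds from below the probability that one of the $p^2$ denominators $\Delta_{il}$ is small and dominates the sums $H_j$.

\begin{lemma}\label{lem:event}
There are absolute constants $c_0>0$ and $C_0\ge1$ such that the following holds for every $t\ge C_0p^2$. With probability at least $c_0p^2/t$, there are $i_0,l_0$ with
\begin{equation}\label{eq:event}
 \frac{\|w\|_2}{|\Delta_{i_0l_0}|}\ge2t,\qquad |H_{i_0}|,\,|H_{p+l_0}|\ge t,\qquad\sum_{j\ne i_0,\,p+l_0}H_j^2\le t^2 .
\end{equation}
\end{lemma}
\begin{proof}
Consider the event that $1\le w_2\le w_1\le2$ and that $|\Delta_{i_0l_0}|\le1/(2t)$ for some $i_0$ and some $l_0\in[p/3,2p/3]$. There are at least $p^2/4$ admissible pairs $(i_0,l_0)$. For such $w_1,w_2$, the numbers $\alpha_iw_1+\beta_lw_2$ lie in $[0,5]$ and are at least $1/p^2\ge1/t$ apart. Hence, the admissible values of $w_3$ form a subset of $[-1,6]$ of length at least $p^2/(4t)$. The event therefore has probability at least $c_0p^2/t$.

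On this event, the first inequality in~\eqref{eq:event} holds. From $|\Delta_{i_0l_0}|\le1/(2p^2)$, we also obtain
\[
 |\Delta_{i_0l}|\ge\frac{|l-l_0|}{2p^2},\qquad
 |\Delta_{il}|\ge w_1\Big(\frac{2|i-i_0|}{p}-\frac{p-1}{p^2}-\frac1{2p^2}\Big)\ge\frac{|i-i_0|}p\quad(i\ne i_0).
\]
Let $H_j'$ be the sum $H_j$ without the term containing $\Delta_{i_0l_0}$, if there is one. Then
\[
 |H_i'|\le\frac{2p^2}{|i-i_0|}\quad(i\ne i_0),\qquad
 |H_{p+l}'|\le\frac{4p^2}{|l-l_0|}+4p(1+\log p),
\]
where the term $4p^2/|l-l_0|$ is omitted for $l=l_0$. In $H_{i_0}'$, we pair the indices $l_0\pm r$ whenever both lie in $\{1,\ldots,p\}$:
\[
 \Big|\frac1{\Delta_{i_0,l_0+r}}+\frac1{\Delta_{i_0,l_0-r}}\Big|=\frac{2|\Delta_{i_0l_0}|}{|\Delta_{i_0,l_0+r}\Delta_{i_0,l_0-r}|}\le\frac{4p^2}{r^2}.
\]
Each of the at most $p$ unpaired indices satisfies $|l-l_0|\ge p/3$ and thus $1/|\Delta_{i_0l}|\le6p$. Hence, $|H_{i_0}'|\le26p^2$. Altogether, $\sum_j(H_j')^2\le C_0^2p^4\le t^2$ for a suitable absolute constant $C_0$. This gives the third inequality in~\eqref{eq:event}. The second follows because the omitted terms have modulus at least $2t$.
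\end{proof}

\subsection{Lower bounds}

We begin with the two parts of Theorem~\ref{thm:first}.

\begin{theorem}[Sharpness to first order]\label{thm:lowfirst}
There is an absolute constant $c>0$ such that, for every even $n\ge4$, each of the following statements holds for some PD and SDC family with $d=3$ and $m=n$, some $\Ecal$ as in~\eqref{eq:model}, and all $R>0$.
\begin{enumerate}
\item[(i)] With probability at least $c\min\{1,n^2/R\}$, there are real outputs $\tilde X(\epsilon)$ with $\liminf_{\epsilon\to0}\err(\tilde X(\epsilon))/\epsilon>1+R$.
\item[(ii)] With probability at least $c\min\{1,n/R\}$, there are such outputs with columns of norm $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n=q$ and $Y=[y_1,\ldots,y_q]$, and suppose that~\eqref{eq:event} holds for a value of $t$ specified below.

(i) Let $X$ be the identity matrix with its first row replaced by $\one^T$. Set $A_k=X^{-T}D_kX^{-1}$ and $E_k=f_ke_1e_1^T$, so that $X^T\tilde A_kX=B_k$ with $h=\epsilon$. Let $\tilde X$ be obtained from $XY$ by multiplying all columns except $i_0$ and $p+l_0$ by $\epsilon$. Then $\|\tilde X\|_2^2\le4+\Ocal(\epsilon)$, and~\eqref{eq:entry} gives $\liminf\err(\tilde X)/\epsilon\ge t/2$. The claim follows from Lemma~\ref{lem:event} with $t=\max\{C_0p^2,3(1+R)\}$.

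(ii) Set $A_k=D_k$ and $E_k=f_k\one\one^T/q$, so that $\tilde A_k=B_k$ with $h=\epsilon/q$. Normalizing the columns of $Y$ gives $\tilde X=I+\Ocal(\epsilon)$, and~\eqref{eq:entry} gives $\liminf\err(\tilde X)/\epsilon\ge2t/q$. Now take $t=\max\{C_0p^2,q(1+R)\}$.
\end{proof}

To attain the larger rate $\kappa(X)n^{3/2}$ of Theorem~\ref{thm:main} with normalized columns, we extend the model family in two ways. One extra coordinate allows noise of size about $h\sqrt q/\kappa(X)$ to create the coupling $hf_k\one\one^T$, which has norm $hq$. Another $q$ coordinates, carrying very small matrix entries, lengthen the eigenvectors with $j\ne i_0,p+l_0$. This keeps $\|\tilde X\|_2$ bounded after normalization.

\begin{theorem}[Sharpness for all noise levels]\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $n=4p+1$ with $p\ge2$, and let $\kappa_0\ge3$ and $R>0$. Then there are a PD and SDC family with $d=3$, $m=n$ and $\kappa(X)\le\kappa_0$, and a perturbation~\eqref{eq:model} with $\epsilon>0$, such that, with probability at least
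\[
 c\min\{1,\kappa_0n^{3/2}/R\},
\]
the pair $(\tilde A(\mu),\tilde A(\theta))$ has $n$ distinct real eigenvalues and its real eigenvector matrix $\tilde X$ with columns of norm $1$ satisfies $\err(\tilde X)>(1+R)\epsilon$.
\end{theorem}
\begin{proof}
\emph{The family.} Let $\eta=3\sqrt q/\kappa_0$ and $t=\max\{C_0p^2,7\eta(1+R)\}$. With $z=\left[\begin{smallmatrix}\one\\ \eta\end{smallmatrix}\right]\in\R^{q+1}$ and $P=\left[\begin{smallmatrix}I_q\\0\end{smallmatrix}\right]\in\R^{(q+1)\times q}$, define
\begin{gather*}
 F_k=\diag(D_k,0)+\frac{hf_k}{1+\eta}zz^T,\qquad \tilde F_k=F_k-h\eta f_ke_{q+1}e_{q+1}^T,\\
 C_k=D_k+f_k\big(hI_q-h^2\diag(\sigma_1,\ldots,\sigma_q)\big).
\end{gather*}
For a second small parameter $\zeta>0$, we set
\[
 A_k=\begin{bmatrix}F_k&0\\0&\zeta C_k\end{bmatrix},\qquad
 \tilde A_k=\begin{bmatrix}\tilde F_k&\zeta th^2f_kP\\ \zeta th^2f_kP^T&\zeta C_k\end{bmatrix}.
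\]
The noise level is $\epsilon=(h^2\eta^2+2q\zeta^2t^2h^4)^{1/2}$, which tends to $h\eta$ as $\zeta\to0$.

Let $V=[P,z/\sqrt q]$. Then $X=\diag(V^{-T},I_q)$ diagonalizes $\Acal$. The vectors $(x^TA_kx)_k$ of its columns are positive multiples of $v_j$, $f$ and $v_j+(h-h^2\sigma_j)f$. For small $h$, these vectors are nonnegative and pairwise independent, so $\Acal$ is PD and $m=n$. The matrix $V$ is orthogonally similar to the direct sum of $I_{q-1}$ and $\left[\begin{smallmatrix}1&1\\0&3/\kappa_0\end{smallmatrix}\right]$. This $2\times2$ block has determinant $3/\kappa_0\le1$ and squared spectral norm in $[1,3]$. Therefore, $\kappa(X)\le\kappa_0$.

\emph{The eigenvectors.} Fix $w$ satisfying~\eqref{eq:event}. A direct computation shows that
\begin{equation}\label{eq:W}
 W^T\tilde F_kW=\diag\Big(B_k,\,-\frac{h\eta}{1+\eta}f_k\Big),\qquad W=\begin{bmatrix}I_q&0\\ \one^T&1\end{bmatrix}.
\end{equation}
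Dividing the last block row of $\tilde A(u)$ by $\zeta$ changes neither eigenvalues nor eigenvectors. As $\zeta\to0$, the resulting pencil converges to
\begin{equation}\label{eq:limit}
 \begin{bmatrix}\tilde F(u)&0\\ th^2(f^Tu)P^T&C(u)\end{bmatrix},\qquad u\in w^\perp .
\end{equation}
By~\eqref{eq:W}, its eigenvalues are $u_1(h),\ldots,u_q(h)$, the vector $[w_2,-w_1,0]^T$, and the $q$ roots of $\det C(u)$, which converge to $u_1(0),\ldots,u_q(0)$ as $h\to0$. By Lemma~\ref{lem:model}, the $j$th diagonal entry of $C(u_j(h))$ equals $h^2H_j+\Ocal(h^3)$, and the other diagonal entries have nonzero limits. For small $h$, the $n$ eigenvalues of~\eqref{eq:limit} are thus real and distinct. The eigenvectors are $e_{q+1},\ldots,e_n$ and, for $j=1,\ldots,q$,
\begin{equation}\label{eq:vectors}
 \begin{bmatrix}y_j\\ \one^Ty_j\\ -th^2C(u_j(h))^{-1}y_j\end{bmatrix}
 \ \longrightarrow\ \begin{bmatrix}e_j\\1\\-(t/H_j)\,e_j\end{bmatrix}\qquad(h\to0).
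\end{equation}
For fixed small $h$ and sufficiently small $\zeta$, the pair $(\tilde A(\mu),\tilde A(\theta))$ therefore has $n$ distinct real eigenvalues, and its eigenvectors converge to those of~\eqref{eq:limit} as $\zeta\to0$.

\emph{The error.} We let first $\zeta\to0$ and then $h\to0$. The limit in~\eqref{eq:vectors} is normalized by the factor $\omega_j=(2+t^2/H_j^2)^{-1/2}$, which satisfies $\omega_j^2\le\min\{1/2,H_j^2/t^2\}$. By~\eqref{eq:event},
\[
 \omega_{i_0}\omega_{p+l_0}\ge1/3,\qquad \omega_1^2+\cdots+\omega_q^2\le2 .
\]
In the limit, the first $q$ columns of $\tilde X$ are mutually orthogonal after removing row $q+1$, and the remaining columns are orthonormal. The limit of $\|\tilde X\|_2^2$ is thus at most $1+\sum_j\omega_j^2+1\le4$.

As $\zeta\to0$, we have $\tilde A_k\to\diag(\tilde F_k,0)$. By~\eqref{eq:W}, this bilinear form takes the value $y_j^TB_ky_{j'}$ on the eigenvectors $j,j'$ from the left-hand side of~\eqref{eq:vectors}. Keeping only the entry $(i_0,p+l_0)$ and using~\eqref{eq:entry}, we obtain
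\[
 \liminf_{h\to0}\lim_{\zeta\to0}\frac{\err(\tilde X)}{\epsilon}\ge\frac{\omega_{i_0}\omega_{p+l_0}}{4\eta}\,\frac{\|w\|_2}{|\Delta_{i_0l_0}|}\ge\frac t{6\eta}>1+R .
\]
Let $\pi(h,\zeta)$ be the probability of the event in the statement of the theorem. Lemma~\ref{lem:event} and two applications of Fatou's lemma give $\liminf_{h\to0}\liminf_{\zeta\to0}\pi(h,\zeta)\ge c_0p^2/t$. We can therefore fix $h$ and $\zeta$, independently of $w$, such that
\[
 \pi(h,\zeta)\ge\frac{c_0p^2}{2t}=\frac{c_0}2\min\Big\{\frac1{C_0},\frac{\kappa_0p^{3/2}}{21\sqrt2\,(1+R)}\Big\}.
\]
Since $p\ge n/5$ and $1+R\le2\max\{1,R\}$, this proves the theorem.
\end{proof}

The families of Theorem~\ref{thm:low} satisfy the assumptions of Theorem~\ref{thm:first}(ii). Hence, the true error of RSDC can exceed its first-order bound by a factor of order $\kappa_0\sqrt n$.

\section{Implementation details}\label{sec:impl}

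In case (P), a real output exists whenever $\epsilon<\lambda_{\min}(A(\theta))$, because $\tilde A(\theta)$ is then positive definite. In general, the noise may produce complex eigenvalues, and no real output exists. The implementation in~\cite{HK} then uses the real and imaginary parts of the eigenvectors. This situation is not covered by~\eqref{eq:old}. We show that Theorem~\ref{thm:main} does cover it, provided that the phases of the eigenvectors are chosen appropriately.

Let $\tilde X$ be an output whose nonreal columns come in conjugate pairs $x,\bar x$. Such an output exists whenever $(\tilde A(\mu),\tilde A(\theta))$ has $n$ distinct eigenvalues. Multiply the two columns of each pair by conjugate unimodular factors such that
\begin{equation}\label{eq:phase}
 \sum_{k=1}^d(x^T\tilde A_kx)^2\in[0,\infty).
\end{equation}
Then replace $[x,\bar x]$ by $\sqrt2\,[\re x,\im x]$, and denote the resulting real matrix by $\hat X$.

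\begin{lemma}\label{lem:real}
The matrix $\hat X$ is invertible and satisfies $\err(\hat X)\le(1+Z_1+Z_2)\epsilon$. Consequently, Theorem~\ref{thm:main} also holds for $\hat X$.
\end{lemma}
\begin{proof}
Let $\tilde X$ denote the output after the scaling~\eqref{eq:phase}, with conjugate columns adjacent. Then $\hat X=\tilde XQ$, where $Q$ is unitary and block diagonal with blocks of size $1$ or $2$. Thus $\hat X$ is invertible and $\|\hat X\|_2=\|\tilde X\|_2$. Moreover, the parts of $\hat X^T\tilde A_k\hat X$ and $\tilde X^T\tilde A_k\tilde X$ outside the diagonal blocks have the same Frobenius norm.

For a pair $x,\bar x$, let $z=(x^T\tilde A_kx)_k\in\CC^d$. Both off-diagonal entries in the corresponding block of $\hat X^T\tilde A_k\hat X$ equal $\im z(k)$. By~\eqref{eq:phase}, the function
\[
 \phi\mapsto\|\im(e^{\mathrm i\phi}z)\|_2^2=\tfrac12\big(\|z\|_2^2-\re(e^{2\mathrm i\phi}z^Tz)\big)
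\]
is minimal at $\phi=0$. Given $\gamma\in\CC$ and $a\in\R^d$, choosing $\phi$ such that $e^{\mathrm i\phi}\gamma$ is real shows that $\|\im z\|_2\le\|z-\gamma a\|_2$. The same is true for $\bar z$. The contribution of the two off-diagonal entries is therefore at most the contribution of the two diagonal entries of this block to the left-hand side of~\eqref{eq:struct}. The claim follows from Theorem~\ref{thm:struct}.
\end{proof}

\section{Conclusions}

With Gaussian linear combinations and failure probability $\delta$, the worst-case noise amplification of RSDC is of order $\kappa(X)m^{3/2}/\delta$, regardless of the number of matrices, eigenvalue gaps and regularity. To first order in the noise, it is of order $m^2/\delta$ for regular families, and of order $n/\delta$ if the joint eigenvalues are simple and the columns are normalized. Our results concern the off-diagonal error. They do not bound the condition number of the computed matrix, and the effect of refining this matrix by an optimization method, as proposed in~\cite{HK}, remains to be analyzed.

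\end{document}
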